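\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\inpr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the $O(d\log d)$ Regret Bound\\
for Online Inverse Linear Optimization on M-Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a \emph{learner} repeatedly estimates the hidden objective vector of an \emph{agent} from the actions that the agent picks.
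For M-convex action sets in dimension $d$, Oki and Sakaue (2026) proved that regret $O(d\log d)$ is attainable, and that $O((C+1)d\log d)$ is attainable when an unknown number $C$ of rounds are corrupted.
Their proof rests on Gr\"unbaum's theorem, and through it on the Brunn--Minkowski inequality.
We prove both bounds from the exchange axiom and elementary linear algebra alone.
Our estimate is a least-squares fit to a list of rescaled comparisons.
Each mistake adds one entry to the list, at least a quarter of the entries survive, and each survivor doubles a determinant.
Comparing this determinant with a trace finishes the proof.
The learner is deterministic, and its update takes $O(d^2)$ amortized arithmetic operations per mistake.
\end{abstract}

\section{Introduction}\label{sec:intro}
Inverse optimization asks which objective explains a collection of observed decisions \citep{AO01}.
In the online version, due to \citet{BPS17}, an agent with a hidden vector $w^*\in\R^d$ solves
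\begin{equation}\label{eq:agent}
  \text{maximize}\ \inpr{w^*,x}\qquad\text{subject to}\ x\in X_t
\end{equation}
in rounds $t=1,\dots,T$.
Before each round, a learner commits to an estimate of $w^*$.
Its \emph{regret} is the total objective value lost by optimizing the estimates in place of $w^*$.

The early regret bounds that are polynomial in $d$ all grow with $T$ \citep{BPS17,GGK21,STBO25}.
\citet{OS26} removed this growth for \emph{M-convex} action sets, such as the bases of a matroid.
They obtained regret $O(d\log d)$, and $O((C+1)d\log d)$ with $C$ corrupted rounds.
Their learner plays the center of gravity of an order polytope, and each mistake removes a constant fraction of the polytope's volume.

That argument is short once the theorem of \citet{G60} is granted, but the progress made at each mistake comes entirely from that theorem.
The other known routes to the bound also import a substantial result; see Table~\ref{tab:proofs}.
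In particular, \citet{AMM26} use Gr\"unbaum's theorem for the underlying problem of sorting from counterexamples.
They ask for efficient combinatorial algorithms, partly in the hope of more direct proofs that avoid it.

\begin{table}[tb]
\centering
\caption{Routes to an $O(d\log d)$ bound. The second and third apply to M-convex action sets through Lemma~\ref{lem:exchange}.}
\label{tab:proofs}
\small
\begin{tabular}{lll}
\toprule
Reference & Estimate & Source of progress\\
\midrule
\citet{OS26} & Center of gravity & Gr\"unbaum's theorem\\
\citet{AMM26} & Mean of a log-concave density & Log-concave Gr\"unbaum theorem\\
\citet{MT94} & Approximate volumetric center & Barrier analysis of \citet{V96}\\
This work & Least-squares solution & Lemmas~\ref{lem:survive} and~\ref{lem:double}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
We give a self-contained proof of the regret bounds in \citet[Theorems~4.2 and~5.3]{OS26}, under the same assumptions and with a different learner.
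Like theirs, our learner is deterministic, fixes its estimate before seeing the action set, and knows neither $T$ nor $C$.
\begin{itemize}
\item Without corruption, it makes at most $32d\log_2(8d)$ mistakes, so its regret is $O(d\log d)$ (Theorem~\ref{thm:main}).
The analysis takes about a page. It uses no volumes or barrier functions, and its only outside ingredients are the three matrix facts in \eqref{eq:facts}.
\item M-convexity enters through one application of the exchange axiom (Lemma~\ref{lem:exchange}).
We need neither the local characterization of optimal solutions nor a perturbation of the estimate to break ties.
\item With corruption, restarting after a fixed number of mistakes gives $O((C+1)d\log d)$ (Theorem~\ref{thm:corrupted}).
No cycle detection is needed.
\end{itemize}
The learner that we analyze is itself efficient, so there is also no separate argument for approximating a center of gravity by sampling.

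\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:warmup} turns mistakes into comparisons.
Section~\ref{sec:main} proves the $O(d\log d)$ bound, Section~\ref{sec:corrupted} adds corruption, and Section~\ref{sec:conclusion} lists remaining questions.
Appendix~\ref{app:ties} allows ties in $w^*$.

\subsection{Related Work}
The closest work in technique is that of \citet{GGL26}, refined by \citet{Z26}.
It belongs to a line of variable-metric learners \citep{STBO25,CGG26}.
Two of our ingredients appear there.
One is to move the estimate continuously along $H^{-1}g$ while deleting rank-one terms from the metric $H$.
The other is to bound the number of surviving terms by reinserting them in order and comparing a determinant with a trace; see \citet[Lemma~2.7 and Proposition~3.3]{GGL26} and \citet[Lemma~3]{Z26}.
Our Lemma~\ref{lem:double} is that reinsertion argument.
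The idea of pruning cuts whose slack has grown goes back at least to \citet{AV95}.
What we add is a stopping rule and a deletion threshold that keep the estimate equal to a least-squares solution.
This forces a constant fraction of \emph{all} terms to survive (Lemma~\ref{lem:survive}), so a bound on the survivors becomes a bound on the mistakes.

For arbitrary action sets, \citet{CGG26} obtain regret $O(d)$, and \citet{S26}, \citet{GGL26}, and \citet{Z26} obtain $O(\sqrt d)$.
These theorems place $w^*$ and the actions in the Euclidean unit ball.
After rescaling they carry a factor $\|w^*\|\max_t\operatorname{diam}(X_t)$, which Assumption~\ref{asm} does not bound, so they do not imply the result proved here.
\citet{K26} avoids centers of gravity for bounded integer action sets, with a regret bound that has a factor $d^2$.

The use of convex geometry to balance comparisons is classical \citep{KL91}.
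\citet{AMM26} show that sorting $d$ items from counterexamples, $C$ of which may be false, takes $\Theta(d\log d+Cd)$ queries.
Combined with Lemma~\ref{lem:exchange}, their upper bound improves the dependence on $C$ in \citet{OS26}; we do not reprove that refinement.
Finally, \citet{MT94} showed how to learn halfspaces with cutting-plane methods.
A method of optimal query complexity, such as that of \citet{V96} or the faster one of \citet{JLSW20}, could therefore replace Section~\ref{sec:main}, at the price of a much longer analysis.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean norm.
We write $x(i)$ for the components of $x$ and $\e_i$ for the unit vectors.
For positive definite $d\times d$ matrices $G,H$ and $a\in\R^d$, we use the standard facts
\begin{equation}\label{eq:facts}
  G\preceq H\ \Rightarrow\ H^{-1}\preceq G^{-1},\qquad
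  \det(G+aa^\top)=(1+a^\top G^{-1}a)\det G,\qquad
  \det G\le\Bigl(\frac{\tr G}{d}\Bigr)^{d}.
\end{equation}
The last is the AM--GM inequality for the eigenvalues.

\subsection{Problem Setting}
In round $t$, the learner chooses $\hat w_t\in\R^d$ using only earlier rounds.
An M-convex set $X_t\subseteq\Z^d$ is then revealed, and the recommendation $\hat x_t$ is an arbitrary maximizer of $\inpr{\hat w_t,\cdot}$ over $X_t$.
Finally, the learner sees the agent's action $x_t\in X_t$.
All maxima are assumed to be attained, and the sets and actions may be chosen adaptively.
The regret is
\[
  R_T=\sum_{t=1}^T\inpr{w^*,x_t-\hat x_t}.
\]
We adopt the hypotheses of \citet[Assumption~2.2]{OS26}.
\begin{assumption}\label{asm}
(i) There is $B=O(1)$ such that $\inpr{w^*,x-y}\le B$ for all $t$ and all $x,y\in X_t$.
(ii) No two components of $w^*$ are equal.
\end{assumption}
Call round $t$ a \emph{mistake} if $\hat x_t\ne x_t$.
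By (i), $R_T$ is at most $B$ times the number of mistakes, so it suffices to count them.

\subsection{Corrupted Feedback}
Round $t$ is \emph{corrupted} if $x_t$ is not optimal for \eqref{eq:agent}.
The number of such rounds is denoted by $C$ and is hidden from the learner.

\subsection{M-Convex Set}
\begin{definition}[{\citealp[Section~4.1]{M03}}]\label{def:m}
A nonempty set $X\subseteq\Z^d$ is \emph{M-convex} if, whenever $x,y\in X$ and $x(i)>y(i)$, some index $j$ satisfies
\[
  x(j)<y(j),\qquad x-\e_i+\e_j\in X,\qquad y+\e_i-\e_j\in X.
\]
We call such $(i,j)$ an \emph{exchange pair} for $(x,y)$.
\end{definition}
Any two distinct $x,y\in X$ have an exchange pair.
Indeed, they differ in some component, and if $y$ is the larger there, then the axiom applied to $(y,x)$ supplies an index $i$ with $x(i)>y(i)$.

\section{Warm-up: From Mistakes to Comparisons}\label{sec:warmup}
Each uncorrupted mistake reveals two components that the estimate fails to order correctly.

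\begin{lemma}\label{lem:exchange}
Let $x\in X_t$, and let $(i,j)$ be an exchange pair for $(x,\hat x_t)$.
Then $\hat w_t(i)\le\hat w_t(j)$.
If $x$ is optimal for \eqref{eq:agent}, then also $w^*(i)\ge w^*(j)$.
\end{lemma}
\begin{proof}
The feasible point $\hat x_t+\e_i-\e_j$ is no better than $\hat x_t$ under $\hat w_t$.
If $x$ is optimal, the feasible point $x-\e_i+\e_j$ is no better than $x$ under $w^*$.
\end{proof}

A \emph{ranking} is a vector $\rho$ whose components are a permutation of $1,\dots,d$; thus $\|\rho\|^2\le d^3$.
By Assumption~\ref{asm}(ii), there is a ranking $\rho$ ordered in the same way as $w^*$.
At an uncorrupted mistake, Lemma~\ref{lem:exchange} with $x=x_t$ gives a vector $g=\e_i-\e_j$ such that
\begin{equation}\label{eq:cut}
  \inpr{g,\hat w_t}\le0\qquad\text{and}\qquad\inpr{g,\rho}\ge1.
\end{equation}

This already gives finite regret by the perceptron argument \citep{N62}.
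Start from $w=0$ and add $g$ to $w$ at each mistake.
After $M$ mistakes, $\inpr{\rho,w}\ge M$ and $\|w\|^2\le2M$, so $M\le2d^3$.
The next section improves this bound by adapting the direction and length of the step.

\section{$O(d\log d)$-Regret Algorithm}\label{sec:main}
The learner stores a vector $w$ and a list $S$ of vectors.
Define
\[
  H_S=I+\sum_{a\in S}aa^\top
  \qquad\text{and}\qquad
  E_S(v)=\|v\|^2+\sum_{a\in S}\bigl(2-\inpr{a,v}\bigr)^2 .
\]
We call $E_S$ the \emph{energy}.
Algorithm~\ref{alg:main} has a mechanical reading.
An entry $a=\theta(\e_i-\e_j)$ is a compressed spring of rest length $2/\theta$ that pushes $w(i)$ above $w(j)$.
After a mistake, we push the offending pair toward the correct order with a growing force $\theta$.
Any spring that reaches its rest length falls out.
At the end, a new spring at half its rest length takes over the force.

\begin{algorithm}[ht]
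\caption{Least-squares learner}\label{alg:main}
\begin{algorithmic}[1]
\State Set $w=0$ and let $S$ be the empty list.
\For{$t=1,\dots,T$}
  \State Play $\hat w_t=w$, and observe $X_t$, $\hat x_t$, and $x_t$.
  \State If $x_t\ne\hat x_t$, take an exchange pair $(i,j)$ for $(x_t,\hat x_t)$ and call \textsc{Update}$(\e_i-\e_j)$.
\EndFor
\Statex
\Procedure{Update}{$g$}\Comment{called only when $\inpr{g,w}\le0$}
  \State Raise $\theta$ continuously from $0$ until $\theta\inpr{g,w}=1$. Meanwhile,
  \State \quad\emph{move} $w$ with velocity $\mathrm{d}w/\mathrm{d}\theta=H_S^{-1}g$, and
  \State \quad\emph{delete} an entry $a$ from $S$ as soon as $\inpr{a,w}=2$.
  \State \emph{Append} $\theta g$ to $S$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The update is well defined.
There are at most $|S|$ deletions, and between them $w$ moves along a line on which $\inpr{g,w}$ grows at the constant rate $g^\top H_S^{-1}g>0$.
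Hence $\theta\inpr{g,w}$ reaches $1$ at a finite $\theta>0$.
An entry is appended with $\inpr{a,w}=1$, so $\inpr{a,w}\le2$ holds for as long as it stays in $S$.

The next three lemmas concern the state after any sequence of $M$ updates from the initial state, in which every argument has the form $g=\e_i-\e_j$ with $i\ne j$ and satisfies $\inpr{g,w}\le0$ at the time of the call.
The first says that at least a quarter of the entries survive.

\begin{lemma}\label{lem:survive}
We have $w=\sum_{a\in S}(2-\inpr{a,w})\,a$ and $M\le E_S(w)\le4|S|$.
\end{lemma}
\begin{proof}
We follow the vector
\[
  r=\tfrac12\nabla E_S(w)=w-\sum_{a\in S}\bigl(2-\inpr{a,w}\bigr)a=H_Sw-2\sum_{a\in S}a .
\]
Initially $r=0$ and $E_S(w)=0$.
Suppose that $r=0$ when an update begins.
Moving changes $r$ at rate $H_SH_S^{-1}g=g$.
Deleting changes neither $r$ nor $E_S(w)$, because the deleted entry has $2-\inpr{a,w}=0$.
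Thus $r=\theta g$ during the motion, and $E_S(w)$ changes at rate $2\theta\,g^\top H_S^{-1}g\ge0$.
The appended entry $a=\theta g$ has $2-\inpr{a,w}=1$, so it restores $r=0$ and adds $1$ to $E_S(w)$.

After $M$ updates we therefore have $r=0$, which is the claimed identity, and $E_S(w)\ge M$.
Since $r=0$, the point $w$ minimizes the convex function $E_S$, and so $E_S(w)\le E_S(0)=4|S|$.
\end{proof}

The second says that each survivor at least doubles the determinant.

\begin{lemma}\label{lem:double}
We have $\det H_S\ge2^{|S|}$.
\end{lemma}
\begin{proof}
Consider one update, and let $H$ be the value of $H_S$ just before $a=\theta g$ is appended.
The list only shrinks during the motion, so $H_S\succeq H$ throughout it.
Hence $\inpr{g,w}$, which starts at a nonpositive value, grows at rate at most $g^\top H^{-1}g$.
At the end,
\begin{equation}\label{eq:leverage}
  1=\theta\inpr{g,w}\le\theta^2g^\top H^{-1}g=a^\top H^{-1}a .
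\end{equation}

Now let $a_1,\dots,a_m$ be the final list in order of insertion, and put $G_k=I+\sum_{l\le k}a_la_l^\top$.
When $a_k$ was appended, $a_1,\dots,a_{k-1}$ were all present, so the matrix $H$ of that update satisfies $H\succeq G_{k-1}$.
By \eqref{eq:facts} and \eqref{eq:leverage}, $a_k^\top G_{k-1}^{-1}a_k\ge1$, and thus $\det G_k\ge2\det G_{k-1}$.
The claim follows since $G_0=I$ and $G_m=H_S$.
\end{proof}

The third bounds the same determinant from above when the comparisons agree with a ranking.

\begin{lemma}\label{lem:count}
If some ranking $\rho$ satisfies $\inpr{g,\rho}\ge1$ in all $M$ updates, then $M\le32d\log_2(8d)$.
\end{lemma}
\begin{proof}
Assume $M\ge1$.
Just after an entry $\theta g$ is appended, take the inner product of the identity in Lemma~\ref{lem:survive} with $\rho$.
Every term of the sum is nonnegative and the new one is at least $\theta$, so $\theta\le\inpr{\rho,w}$.
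At that time we also have $\|w\|^2\le E_S(w)\le4|S|\le4M$.
Hence every entry satisfies
\[
  \|\theta g\|^2=2\theta^2\le2\|\rho\|^2\|w\|^2\le8d^3M .
\]
For the final list, Lemmas~\ref{lem:survive} and~\ref{lem:double} now give
\[
  2^{M/4}\le2^{|S|}\le\det H_S\le\Bigl(\frac{\tr H_S}{d}\Bigr)^d\le(1+8d^2M^2)^d\le(3dM)^{2d}.
\]
Taking logarithms and using $\log_2y\le y$, we obtain
\[
  M\le8d\log_2(3dM)=8d\log_2\frac{M}{16d}+8d\log_2(48d^2)\le\frac M2+16d\log_2(8d).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm} and with no corrupted round, Algorithm~\ref{alg:main} makes at most $32d\log_2(8d)$ mistakes.
In particular,
\[
  R_T=O(d\log d).
\]
\end{theorem}
\begin{proof}
Each mistake causes one update, whose argument satisfies \eqref{eq:cut}.
Apply Lemma~\ref{lem:count}.
\end{proof}

\paragraph{Time complexity.}
We count exact real operations, including square roots.
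The Sherman--Morrison formula maintains $H_S^{-1}$ in $O(d^2)$ operations per insertion or deletion.
On each straight piece of the motion, the next event is found by solving one quadratic equation for the stopping time and $|S|=O(d\log d)$ linear equations for the deletion times.
Each equation takes $O(1)$ operations, since the vectors $g$ and $a$ have two nonzero components.
An entry is deleted at most once, so $M$ updates have at most $2M$ pieces.
The updates thus cost $O(d^2)$ amortized operations per mistake and $O(d^3\log d)$ over the whole run.
In addition, each round needs one linear optimization and a comparison of $x_t$ with $\hat x_t$, and each mistake needs at most $2d$ membership queries to find an exchange pair.

\section{$O((C+1)d\log d)$-Regret Algorithm under Corruptions}\label{sec:corrupted}
Let $K=\lfloor32d\log_2(8d)\rfloor$.
By Theorem~\ref{thm:main}, a run with more than $K$ mistakes must contain a corrupted round.
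We therefore run Algorithm~\ref{alg:main} and reset $w$ and $S$ to their initial values after every $K+1$ mistakes.
The updates remain well defined, because the first part of Lemma~\ref{lem:exchange} does not require $x_t$ to be optimal.

\begin{theorem}\label{thm:corrupted}
Under Assumption~\ref{asm}, the algorithm with resets makes at most $C(K+1)+K$ mistakes.
In particular,
\[
  R_T=O((C+1)d\log d).
\]
\end{theorem}
\begin{proof}
The resets divide the rounds into disjoint phases.
A completed phase is a fresh run of Algorithm~\ref{alg:main} with $K+1$ mistakes, so it contains a corrupted round.
Hence at most $C$ phases are completed, and the remaining phase has at most $K$ mistakes.
\end{proof}

Measuring regret against optimal actions in place of the observed ones adds at most $BC$.
The amortized cost of an update is still $O(d^2)$.

\section{Conclusion and Discussion}\label{sec:conclusion}
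Both regret bounds of \citet{OS26} follow from one exchange per mistake and the chain of inequalities $2^{M/4}\le\det H_S\le(3dM)^{2d}$.
Lemma~\ref{lem:count} also gives a deterministic algorithm for sorting from truthful counterexamples with $O(d\log d)$ queries and $O(d^3\log d)$ arithmetic operations: always propose an order that sorts $w$.
This is a proof without Gr\"unbaum's theorem, as sought by \citet{AMM26}, for the truthful case of their upper bound.
We leave open whether an equally short argument gives their $O(d\log d+Cd)$ bound.
We have also not analyzed the bit complexity of Algorithm~\ref{alg:main}.

\appendix
\section{Allowing Tied Components}\label{app:ties}
\citet[Appendix~D]{OS26} note that Assumption~\ref{asm}(ii) can be dropped when no round is corrupted, because a cycle of comparisons then certifies a tie.
Their observation applies to our learner as well.

Keep a set $A$ of arcs on $[d]$, initially empty, and replace Step~4 of Algorithm~\ref{alg:main} by the following loop.
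Set $x=x_t$.
While $x\ne\hat x_t$, take an exchange pair $(i,j)$ for $(x,\hat x_t)$ and proceed as follows.
\begin{enumerate}
\item If $A\cup\{(i,j)\}$ is acyclic, add $(i,j)$ to $A$, call \textsc{Update}$(\e_i-\e_j)$, and end the round.
\item Otherwise, replace $x$ by $x-\e_i+\e_j$.
\end{enumerate}
The loop ends, since the second case decreases $\|x-\hat x_t\|_1$ by $2$.

\begin{theorem}
Under Assumption~\ref{asm}(i) alone and with no corrupted round, this variant has $R_T\le32Bd\log_2(8d)$.
\end{theorem}
\begin{proof}
We show by induction that $x$ is always optimal for \eqref{eq:agent} and that every $(i,j)\in A$ satisfies $w^*(i)\ge w^*(j)$.
The first case preserves this by Lemma~\ref{lem:exchange}.
In the second case, $A$ contains a path from $j$ to $i$, so $w^*(j)\ge w^*(i)$ and the new $x$ is again optimal.

A round without an update ends with $x=\hat x_t$ and therefore has zero regret.
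Every update has $\inpr{g,w}\le0$ by Lemma~\ref{lem:exchange}.
The final set $A$ is acyclic, so some ranking $\rho$ satisfies $\rho(i)-\rho(j)\ge1$ for all $(i,j)\in A$.
By Lemma~\ref{lem:count}, at most $32d\log_2(8d)$ rounds have an update, and each has regret at most $B$.
\end{proof}

\end{document}
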